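# Local exact controllability via localized controls in crowd models with Coulomb-type interactions

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study a nonlocal continuity equation controlled by a Lipschitz vector field supported in a fixed open set, near an uncontrolled trajectory whose particles all cross that set. The interaction kernel is analytic away from the origin and may have an odd homogeneous singularity of Coulomb strength. Around every such trajectory with a $C^{1,\alpha}$ flow and a Hölder density, vortex patches included, we prove exact controllability between small $C^{1,\alpha}$ deformations of its endpoints. No smallness of the interaction and no spectral condition is needed.

For Coulomb and Biot–Savart singularities, perturbations at time $\varepsilon$ along Wasserstein geodesics are reduced to order $\varepsilon^{1+\kappa}$, for every $\kappa<1/2$, by controls of small Lipschitz norm. For weaker singularities, unrestricted Lipschitz controls reduce them to any order. These results allow an additional smooth kernel from a Denjoy–Carleman class exactly when the class is quasi-analytic.

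## 1. Introduction

Many models of crowds and swarms involve an interaction that is singular at short range. Examples are Morse and power-law potentials, Newtonian attraction or repulsion, and the Biot–Savart law. We ask whether such a crowd can be brought back to a prescribed motion by acting only on the agents that are inside a given region.

The control system is
$$
\partial_t\mu_t+\nabla_x\cdot\big((V_t(x,\mu_t)+u_t(x))\mu_t\big)=0,\qquad t\in[0,T],\quad x\in\mathbb R^d,\quad d\ge2. \tag{1}
$$
Fix an open set $\omega\subset\mathbb R^d$. A control is *admissible* if $u\in L^\infty([0,T];\mathrm{Lip}(\mathbb R^d;\mathbb R^d))$ and $\operatorname{spt}u_t\subset\omega$. Its norm in this space is denoted by $\|u\|$.

Since $V$ is singular, a *solution* always means a weak solution whose densities and supports are bounded uniformly in time. There is at most one, denoted by $\mu^u_t$, for each control and initial datum (see Section 2.1). We fix a solution $\mu_t$ with $u=0$ and $\mu_0=\varrho_0$, called the *reference trajectory*. The flow of $V_t(\cdot,\mu_t)$ is denoted by $\Phi_t$.

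Pogodaev and Rossi [1, 2] introduced the following notion.

**Definition 1.1.** A set $A$ of measures is *$\kappa$-stabilized* if there is $C>0$ such that, for all $\varepsilon>0$, every $\varrho\in A$ with $\mathcal W_2(\varrho,\varrho_0)<\varepsilon$ can be steered by an admissible control so that $\mathcal W_2(\mu^u_T,\mu_T)<C\varepsilon^{1+\kappa}$.

In [1] the initial data are taken along geodesics. Fix a compact convex set $\Omega\supset\operatorname{spt}\varrho_0$. For a probability measure $\varrho_1$ on $\Omega$, let $(\varrho_\varepsilon)_{\varepsilon\in[0,1]}$ be the Wasserstein geodesic from $\varrho_0$ to $\varrho_1$, and put
$$
S_r(\varrho_0):=\{\varrho_\varepsilon:\ \varrho_1\in\mathcal P(\Omega),\ 0\le\varepsilon\le r\}.
$$
The main theorem of [1], where $\varrho_1$ is absolutely continuous, asserts that this set is $\kappa$-stabilized for some $\kappa,r>0$ if $V$ is bounded and Lipschitz and every reference particle crosses $\omega$. Whether the rate can be improved is asked in [2]. The difficulty identified there is that acting on the mass inside $\omega$ disturbs the mass that has already left it.

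When $V$ does not depend on $\mu$, controllability was studied by Duprez, Morancey and Rossi [3]. Recent works treat localized flux feedback that need not conserve mass [4] and finite-dimensional projections of nonlocal equations [5]. For linear equations with a compact nonlocal term, controllability reduces to a spectral or unique continuation test [6, 7], which can be verified for certain analytic kernels [8]. A Coulomb interaction is neither Lipschitz nor, in general, a compact perturbation. For the planar Euler equation, Coron [9] obtains exact controllability with large boundary controls that flush the vorticity out of the domain. Glass and Horsin [10] control the shape of a vortex patch approximately, and Dorsz and Glass [11] control finitely many point vortices exactly.

Here we obtain exact controllability with a control that only moves mass and is proportional in size to the error.

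### 1.1. Assumptions and main results

Let $m=(m_n)$ be a nondecreasing log-convex sequence with $m_0=1$ and $m_{n+1}\le C^{n+1}m_n$. A smooth map $f$ is *of class $\mathcal C^m$* on a set if $\|D^nf\|\le C^{n+1}n!\,m_n$ there, for some $C$ and all $n$. The class is *quasi-analytic* if $\sum_n m_n/((n+1)m_{n+1})=\infty$.

By the Denjoy–Carleman theorem [12, §§1.3–1.4], a function of a quasi-analytic class on an interval vanishes identically if it vanishes on a subinterval, while every other class contains cutoff functions. The reader may take $m_n\equiv1$, which gives the real analytic maps.

**Assumption $(A_1)$.** The velocity is
$$
V_t(x,\mu)=\int\big(G(t,x,y)+K_0(x-y)+K_1(x-y)\big)\,d\mu(y),
$$
where:

- $G$ belongs to a quasi-analytic class $\mathcal C^m$ on bounded subsets of $[0,T]\times\mathbb R^{2d}$;
- $K_0$ is odd, positively homogeneous of degree $1-d$, and real analytic on $\mathbb R^d\setminus\{0\}$;
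- for some $\beta\in(0,1)$ and every $R$, one has $|D^nK_1(x)|\le C_R^{n+1}n!\,|x|^{1-d+\beta-n}$ for $0<|x|\le R$ and $n\ge0$.

The term $G$ includes the drift. The Coulomb kernels $\pm x/|x|^d$ and the planar Biot–Savart kernel $x^\perp/|x|^2$ are examples of $K_0$. The gradients of $e^{-|x|}$ and of $|x|^s$, $s>2-d$, are examples of $K_1$.

**Assumption $(A_2)$.** For every $x\in\operatorname{spt}\varrho_0$ there is $t\in(0,T)$ with $\Phi_t(x)\in\omega$.

**Assumption $(A_3)$.** For some $\alpha\in(0,\beta)$ and some bounded open set $D$ with $C^{1,\alpha}$ boundary, $\varrho_0$ is concentrated on $D$ and has a density in $C^\alpha(\bar D)$. Moreover, $t\mapsto\Phi_t$ is a continuous curve of bi-Lipschitz maps in $C^{1,\alpha}(\bar D;\mathbb R^d)$.

Assumption $(A_2)$ is the geometric condition of [1, 2]. Assumption $(A_3)$ says that the reference solution is classical, although its density may jump across $\partial D$. For the planar Euler equation it holds for all $T$ with Hölder data or $C^{1,\alpha}$ patches, after decreasing $\alpha$ if necessary; see [13, Chs. 4 and 8] and [14].

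**Theorem 1.2 (exact controllability).** *Let $(A_1)$–$(A_3)$ hold. There are $\delta,C>0$ with the following property. If*
$$
\vartheta:=\|\Psi_0-\mathrm{id}\|_{C^{1,\alpha}(\bar D)}+\|\Psi_1-\mathrm{id}\|_{C^{1,\alpha}(\Phi_T(\bar D))}\le\delta,
$$
*then an admissible control with $\|u\|\le C\vartheta$ steers $\Psi_{0\sharp}\varrho_0$ exactly to $\Psi_{1\sharp}\mu_T$ at time $T$. More precisely, $\mu^u_t=X_{t\sharp}\varrho_0$, where the curves $t\mapsto X_t(x)$, $x\in\operatorname{spt}\varrho_0$, are the controlled particle paths, and*
$$
X_0=\Psi_0,\qquad X_T=\Psi_1\circ\Phi_T,\qquad \|X_t-\Phi_t\|_{C^{1,\alpha}(\bar D)}\le C\vartheta .
$$

Thus the final position of every agent can be prescribed. For instance, a circular vortex patch is locally exactly controllable, in one revolution, from an arbitrarily thin neighborhood of a closed radius.

Geodesic perturbations may tear the support, so Theorem 1.2 does not apply to them directly. They are treated by the next two results.

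**Theorem 1.3 (small controls).** *Let $(A_1)$–$(A_3)$ hold, and let $\nabla\cdot K_0=a\delta_0$ for some $a\in\mathbb R$, as for the Coulomb and Biot–Savart kernels. For every $\kappa\in(0,1/2)$ there are $r,C>0$ such that, for all $\varrho_1\in\mathcal P(\Omega)$ and $\varepsilon\le r$, some admissible control generates a solution on $[0,T]$ from $\varrho_\varepsilon$ with*
$$
\mathcal W_2(\mu^u_T,\mu_T)\le C\varepsilon^{1+\kappa},\qquad \|u\|\le C\varepsilon^{1/2-\kappa}.
$$

Here $\varepsilon$ is the geodesic time. The threshold $1/2$ cannot in general be exceeded by controls of uniformly bounded norm (Example 3.2).

**Theorem 1.4 (stabilization to every order).** *Let $(A_1)$ and $(A_2)$ hold with $K_0=0$. There is $r>0$ such that $\inf_u\mathcal W_2(\mu^u_T,\mu_T)=0$ for every initial datum in $S_r(\varrho_0)$. In particular, $S_r(\varrho_0)$ is $\kappa$-stabilized for every $\kappa>0$.*

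In Theorem 1.4 the reference density only needs to be bounded. We do not know whether its conclusion holds for the Coulomb kernel.

Quasi-analyticity is the exact condition on the class of $G$. In every other class $\mathcal C^m$, all three theorems fail for some compactly supported autonomous $G$, with $K_0=K_1=0$ (Example 3.3). That example satisfies the hypotheses of the main theorem of [1] and of [2, Thm. 1.3], as stated in their arXiv versions, and violates their conclusions. Those statements therefore need an additional hypothesis, and we do not use them.

Our proofs rest on extrapolation in time. The linearized Lagrangian propagator is quasi-analytic in $t$, so its value at $t=0$ is approximated in operator norm by weighted integrals over any short time interval. An oscillating push applied while an agent crosses $\omega$ therefore imitates a displacement of that agent at time zero, including its effect on all the others.

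The analyticity of fluid particle paths goes back to Serfati [15]; see [16] for other fluid models and [17] for planar patches. We prove the version we need, which concerns the Lagrangian vector field near an arbitrary compressible map. The closest use of time analyticity in control that we know is by Chaves-Silva, Ervedoza and Souza [18], who relocate the time intervals on which actuators of an analytic semigroup operate. In Lagrangian variables $\omega$ becomes a moving control region, as in [19].

### Notation

| Symbol | Meaning |
|---|---|
| $\Sigma$ | the support of $\varrho_0$ |
| $B_R$ | the closed ball of radius $R$ centered at $0$ |
| $\Vert f\Vert_{\rm Lip}$ | the supremum norm of $f$ plus its Lipschitz constant |
| $\mathcal P_{M,R}$ | probability densities bounded by $M$ and supported in $B_R$ |
| $\sharp$, $\mathcal W_2$ | pushforward and quadratic Wasserstein distance |

Absolutely continuous measures are identified with their densities. The constants $c,C>0$ may change from line to line.

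## 2. The Lagrangian equation and its regularity

This section collects the stability and regularity properties of (1) and proves an abstract controllability result.

### 2.1. Basic definitions and properties

On $[0,T]\times B_R\times\mathcal P_{M,R}$ the field $V$ is uniformly continuous, as one sees by approximating the kernels in $L^1_{\rm loc}$ by smooth ones. It is log-Lipschitz in $x$, because $|K_i|\le C|x|^{1-d}$ and $|DK_i|\le C|x|^{-d}$ on bounded sets. By the superposition principle [20, Thm. 8.2.1], each solution is therefore transported by the flow of its velocity.

We also have Loeper's estimate [21]:
$$
\|V_t(\cdot,\mu)-V_t(\cdot,\nu)\|_{L^2(B_R)}\le C_{M,R}\,\mathcal W_2(\mu,\nu),\qquad \mu,\nu\in\mathcal P_{M,R}. \tag{2}
$$
Indeed, the geodesic from $\mu$ to $\nu$ stays in $\mathcal P_{M,R}$. Integrating its continuity equation gives $\mu-\nu=\nabla\cdot\mathbf j$, with $\operatorname{spt}\mathbf j\subset B_R$ and $\|\mathbf j\|_{L^2}\le M^{1/2}\mathcal W_2(\mu,\nu)$. Now $DK_0$ has a bounded Fourier transform, $DK_1\in L^1_{\rm loc}$, and $G$ is smooth.

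For two solutions with the same data, the mean square distance $Q$ between their flows thus satisfies $\dot Q\le CQ(1+|\log Q|)$. This gives uniqueness.

Suppose now that $\nabla\cdot K_0=a\delta_0$. Then
$$
\nabla\cdot V_t(\cdot,\mu)=a\mu+c_t(\cdot,\mu),
$$
where $c$ is also uniformly continuous on $[0,T]\times B_R\times\mathcal P_{M,R}$. The velocity and its divergence are bounded on this set, uniformly under mollification of the kernels. By compactness, a datum in $\mathcal P_{M/2,R-1/2}$ generates a solution in $\mathcal P_{M,R}$ for a time depending only on $M,R,\|u\|$.

Write the initial datum as $\varrho=Y_{0\sharp}\varrho_0$, and let $Y_t(x)$ be the particle path from $Y_0(x)$. The velocity lies in $L^\infty_tW^{1,2}_{\rm loc}$ and has locally bounded divergence, so Liouville's formula holds almost everywhere [22]. It gives $\mu^u_t(Y_t)=\varrho(Y_0)/J_t$, where
$$
\dot J_t=\big(c_t(Y_t,\mu^u_t)+\nabla\cdot u_t(Y_t)\big)J_t+a\,\varrho(Y_0),\qquad J_0=1. \tag{3}
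$$

**Lemma 2.1 (stability).** *Let $\nabla\cdot K_0=a\delta_0$. For each $L$ there are $\delta,C>0$ with the following property. Let $u$ be admissible, and let $Y_0,X_t:\Sigma\to B_L$ be Borel maps, with $X$ absolutely continuous in $t$. Put $\varrho=Y_{0\sharp}\varrho_0$ and $\nu_t=X_{t\sharp}\varrho_0$, and define $f$ by*
$$
\dot X_t=V_t(X_t,\nu_t)+u_t(X_t)+f_t .
$$
*Assume that:*

1. *$\int_0^T\|u_t\|_{\rm Lip}dt$, $\|\varrho\|_\infty$, $\|\nu_t\|_\infty$ and the Lipschitz constants of $V_t(\cdot,\nu_t)$ on $B_{L+1}$ are at most $L$;*
2. *$\|Y_0-X_0\|_\infty+\int_0^T\|f_t\|_\infty dt\le\delta$;*
3. *if $a<0$, then also $\int_0^T\|u_t\|_{\rm Lip}dt\le\delta$, $\|X_t-\Phi_t\|_\infty\le\delta$, and $\varrho(Y_0)\le\varrho_0+\delta$ holds $\varrho_0$-almost everywhere.*

*Then the solution from $\varrho$ exists on $[0,T]$, and*
$$
\mathcal W_2(\mu^u_t,\nu_t)\le C\Big(\|Y_0-X_0\|_{L^2(\varrho_0)}+\int_0^T\|f_s\|_\infty ds\Big). \tag{4}
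$$

*Proof.* Fix a large $M$, and consider an initial time interval on which $\mu^u_t\in\mathcal P_{M,L+1}$. Write
$$
\dot Y-\dot X=[V(Y,\mu^u)-V(Y,\nu)]+[V(Y,\nu)-V(X,\nu)]+[u(Y)-u(X)]-f.
$$
By (2), the first bracket has $L^2(\varrho_0)$ norm at most $C_M\|Y-X\|_{L^2(\varrho_0)}$. Grönwall's lemma gives (4) on this interval.

By uniform continuity, the first bracket is then uniformly $o(1)$ as $\delta\to0$. A second application of Grönwall's lemma gives $\|Y_t-X_t\|_\infty=o(1)$. Hence $c_t(Y_t,\mu^u_t)=c_t(X_t,\nu_t)+o(1)$.

If $a\ge0$, equation (3) yields $J_t\ge j_0-o(1)$, where $j_0>0$ depends on $L$ but not on $M$.

If $a<0$, compare (3) with the same equation for the Jacobian $\bar J_t$ of the reference flow. Assumption 3 and variation of constants give $J_t\ge\bar J_t-o(1)$. The reference velocity has bounded divergence, so $\bar J_t\ge j_0>0$.

Choose $M>4L/j_0$ and then $\delta$ small. We obtain $\mu^u_t\in\mathcal P_{M/2,L+1/2}$ on the interval considered. Local existence extends the interval by a fixed amount, and finitely many repetitions reach $T$. ∎

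We record two more facts. By Brenier's theorem [23, Ch. 2], the geodesics in $S_r(\varrho_0)$ have the form
$$
\varrho_\varepsilon=\big((1-\varepsilon)\mathrm{id}+\varepsilon\nabla\phi\big)_\sharp\varrho_0, \tag{5}
$$
where $\phi$ is convex on $\mathbb R^d$ and $\nabla\phi\in\Omega$. We always discard the null set on which $\phi$ is not differentiable. Also, for $g\ge0$, the area formula applied to $Y^{-1}$ shows that
$$
|Y(x)-Y(x')|\ge c|x-x'|\ \text{ for all }x,x'\quad\Longrightarrow\quad (Y_\sharp g)\circ Y\le c^{-d}g\ \text{ a.e.} \tag{6}
$$

### 2.2. Analyticity of the singular interaction

Let $0<\alpha<\beta$ and $p=d/(\beta-\alpha)$. Let $D$ be a bounded open set with $C^{1,\alpha}$ boundary, put $E=C^{1,\alpha}(\bar D;\mathbb R^d)$, and denote its complexification by $E_{\mathbb C}$. An *embedding* is a bi-Lipschitz element of $E$. For $i=0,1$, define
$$
F^i_\sigma(X)(x)=\int_DK_i(X(x)-X(x'))\,\sigma(x')\,dx'.
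$$

**Lemma 2.2.** *Every embedding has a neighborhood $\mathcal U\subset E_{\mathbb C}$, independent of $\sigma$, on which $F^0_\sigma$ and $F^1_\sigma$ are holomorphic maps into $E_{\mathbb C}$ satisfying*
$$
\|F^0_\sigma(X)\|\le C\|\sigma\|_{C^\alpha(\bar D)},\qquad \|F^1_\sigma(X)\|\le C\|\sigma\|_{L^p(D)} .
$$
*For fixed $\sigma\in C^\alpha(\bar D)$ and real $X\in\mathcal U$, the fields $K_0*X_\sharp(\sigma1_D)$ are uniformly Lipschitz on $\mathbb R^d$.*

*Proof.* **Step 1: reductions.** Normalize the relevant norm of $\sigma$ to one. After changing variables by the given embedding, we may assume that it is the identity. Extend $X-\mathrm{id}$ to $\mathbb R^d$ by a bounded linear operator.

On bounded sets, Taylor series extend the kernels holomorphically to a cone $\Gamma_\tau=\{|\operatorname{Im}y|<\tau|\operatorname{Re}y|\}$, where
$$
|D^nK_0(y)|\le C_n|y|^{1-d-n},\qquad |D^nK_1(y)|\le C_n|y|^{1-d+\beta-n}.
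$$
The extension of $K_0$ is still odd and positively homogeneous.

If $\mathcal U$ is small, then $X(x)-X(x')$ lies in $\Gamma_{\tau/2}$ and has modulus comparable to $|x-x'|$. Thus $F^i_\sigma(X)(x)$ is bounded, and holomorphic in $X$ for each $x$. Once the norm bounds are proved, its spatial derivatives are holomorphic in $X$ too. Cauchy's estimates, applied to each quantity in the norm, then give holomorphy with values in $E_{\mathbb C}$.

To bound the $C^{1,\alpha}$ norm of a bounded function on a ball or half-ball, it suffices to find at every point $x_0$ a first-order expansion with remainder $O(|h|^{1+\alpha})$, uniformly for small $h$. Put
$$
x=x_0+h,\quad r=|h|,\quad \ell=|x'-x_0|,\quad y=X(x_0)-X(x'),\quad A=DX(x_0),
$$
$$
\Delta=X(x)-X(x_0)=Ah+e,\qquad |e|\le Cr^{1+\alpha}.
$$
Call $x'$ *far* if $\ell\ge C_0r$, and *near* otherwise. We fix $C_0$ so large that, for far points, the Taylor expansions below take place in $\Gamma_\tau$ at distance comparable to $\ell$ from the origin.

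**Step 2: the kernel $K_1$.** The remainder $K_1(y+\Delta)-K_1(y)-DK_1(y)\Delta$ is bounded by
$$
Cr^2\ell^{\beta-d-1}\ \text{ at far points},\qquad C\big(|x-x'|^{1-d+\beta}+r\ell^{\beta-d}\big)\ \text{ at near points}.
$$
Its $L^{p'}(D)$ norm is therefore at most $Cr^{1+\beta-d/p}=Cr^{1+\alpha}$. Also, $DK_1(y)$ is bounded in $L^{p'}(D)$. Hölder's inequality and $\Delta=Ah+e$ give the expansion.

**Step 3: a model for $K_0$.** By a partition of unity, assume that $\sigma$ is supported in a small ball. Away from that ball the kernel is not singular, and the bound is immediate. Near it, flatten $\partial D$ by a bi-Lipschitz $C^{1,\alpha}$ change of variables, which we absorb into $X$ and $\sigma$. For an interior ball, use a translation. We may thus integrate over $H=\{x_d>0\}$, with $\sigma\in C^\alpha(\bar H)$ of compact support and $x_0,x$ in a bounded part of $\bar H$.

Let $\chi$ be a smooth radial cutoff equal to one near zero, and put $k(w)=K_0(Aw)\chi(w)$. We claim that, uniformly in $x_0$ and $X$,
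$$
\mathsf n(x):=\int_Hk(x-x')\,dx'\ \text{ is bounded in }C^{1,1}(\bar H),\qquad
\sup_{\varsigma>0}\Big|\int_{H\cap\{\ell>\varsigma\}}Dk(x_0-x')\,dx'\Big|\le C. \tag{7}
$$
This is the half-space form of the cancellation used in [14].

The function $\mathsf n$ depends only on $s=x_d$. For $s>0$ we have $\mathsf n'(s)=\int_{\mathbb R^{d-1}}k(w',s)\,dw'$. Rescaling $w'$ by $s$ and differentiating gives
$$
\mathsf n''(s)=\frac1s\int_{\{w_d=s\}}K_0(Aw)\,\big(w\cdot\nabla\chi(w)\big)\,dw'.
$$
The integrand is smooth, odd and compactly supported. The integral is therefore smooth in $s$ and vanishes at $s=0$, so $\mathsf n''$ is bounded. Since $\mathsf n'=0$ for large $s$, the first claim follows.

For the second claim, use the divergence theorem. The sphere contributes $O(1)$. The flat boundary contributes the integral of $k(w',s)$, with $s=(x_0)_d$, over a set symmetric under $w'\mapsto-w'$. By oddness,
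$$
|k(w',s)+k(-w',s)|=|k(w',s)-k(w',-s)|\le Cs\,|(w',s)|^{-d}.
$$
The integral of the right side in $w'$ is bounded independently of $s$. This proves (7).

**Step 4: comparison with the model.** Write
$$
F^0_\sigma(X)(x)=\sigma(x_0)\mathsf n(x)+\int_Hg(x,x')\,dx',
$$
$$
g(x,x')=K_0(X(x)-X(x'))\sigma(x')-k(x-x')\sigma(x_0).
$$
By (7), only the integral needs to be expanded. We have
$$
|y-A(x_0-x')|\le C\ell^{1+\alpha},\qquad|\sigma(x')-\sigma(x_0)|\le C\ell^\alpha. \tag{8}
$$
Consequently the function
$$
g_1(x'):=D_xg(x_0,x')=DK_0(y)A\,\sigma(x')-Dk(x_0-x')\sigma(x_0)
$$
is $O(\ell^{\alpha-d})$, hence integrable. Put $\mathcal R=g(x,x')-g(x_0,x')-g_1(x')h$.

At near points, $|X(x)-X(x')-A(x-x')|\le Cr^\alpha|x-x'|$. Hence $|g(x,x')|\le Cr^\alpha|x-x'|^{1-d}$, and the same holds with $x_0$ in place of $x$. The integral of $|\mathcal R|$ over near points is $O(r^{1+\alpha})$.

At far points,
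$$
K_0(y+\Delta)=K_0(y+Ah)+DK_0(y)e+O(r^{2+\alpha}\ell^{-d-1}).
$$
By (8), the function
$$
[0,1]\ni s\mapsto K_0(y+sAh)\sigma(x')-k(x_0-x'+sh)\sigma(x_0)
$$
has second derivative $O(r^2\ell^{\alpha-d-1})$. Therefore
$$
\mathcal R=DK_0(y)e\,\sigma(x')+O(r^2\ell^{\alpha-d-1}).
$$
The error integrates to $O(r^{1+\alpha})$ over far points. So does the first term, by (7) and the identity
$$
DK_0(y)\sigma(x')=\big(g_1(x')+Dk(x_0-x')\sigma(x_0)\big)A^{-1}.
$$
This proves the bound for $F^0_\sigma$.

**Step 5: the exterior.** Return to the domain $D$. Extend $\sigma$ to a Hölder function on a large open ball $B\supset\bar D$, and apply the bound just proved to $B$ and to $B\setminus\bar D$. By subtraction, $(K_0*X_\sharp(\sigma1_D))\circ X$ is bounded in $C^{1,\alpha}(\bar B\setminus D)$, as well as in $C^{1,\alpha}(\bar D)$. It is continuous, hence uniformly Lipschitz on $B$. Outside $B$ there is no singularity. Composing with $X^{-1}$ proves the last assertion. ∎

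The full Lagrangian field is
$$
F_\sigma(t,X)=\int_DG(t,X(\cdot),X(x'))\,\sigma(x')\,dx'+F^0_\sigma(X)+F^1_\sigma(X).
$$
It is linear in $\sigma$, and equals $V_t(X,X_\sharp\sigma)$ when $\sigma$ is a probability density.

The space $C^{1,\alpha}$ is an algebra on which composition with a $C^2$ function is locally bounded. Hence the $n$th derivative in $(t,X)$ of the first term is at most $C^{n+1}\|G\|_{C^{n+2}}\|\sigma\|_{L^1}$, the norm of $G$ being taken on a bounded set. Cauchy's estimates apply to the other two terms. By compactness we obtain the following.

**Corollary 2.3.** *Let $t\mapsto\bar X_t$ be a continuous curve of embeddings. On a tube*
$$
\mathcal O=\{(t,X):t\in[0,T],\ \|X-\bar X_t\|_E<\delta_0\},
$$
*the field $F_\sigma$ is of class $\mathcal C^m$ for every $\sigma\in C^\alpha(\bar D)$. If $K_0=0$, this holds for every $\sigma\in L^p(D)$, and $\|F_\sigma\|_{C^1(\mathcal O)}\le C\|\sigma\|_{L^p}$.*

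### 2.3. Extrapolation in time

**Proposition 2.4.** *Let $E$ be a real Banach space. Let $\bar X$ solve $\dot{\bar X}=F(t,\bar X)$ on $[0,T]$, where $F$ belongs to a quasi-analytic class $\mathcal C^m$ on a tube $\mathcal O$ around $\bar X$. Let $P_0,\dots,P_N$ be bounded operators with sum $\mathrm{Id}$, and let $I_0,\dots,I_N\subset(0,T)$ be nonempty open intervals.*

*There are $\psi_j\in C_c^\infty(I_j)$ and $\delta,C>0$ with the following property. Let $X^0,X^1\in E$, and let $\tilde F:\mathcal O\to E$ be piecewise continuous in $t$ and Lipschitz in $X$, with*
$$
\vartheta:=\|X^0-\bar X_0\|+\|X^1-\bar X_T\|+\sup\|\tilde F\|+\operatorname{Lip}_X\tilde F\le\delta .
$$
*Then, for some $z\in E$, the equation*
$$
\dot X=F(t,X)+\tilde F(t,X)+\sum_{j=0}^N\psi_j(t)P_jz \tag{9}
$$
*has a solution with $X_0=X^0$, $X_T=X^1$ and $\|z\|+\sup_t\|X_t-\bar X_t\|\le C\vartheta$.*

*Proof.* **Step 1: regularity of the propagator.** Define invertible operators $R_t$ by
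$$
\dot R_t=-R_t\,D_XF(t,\bar X_t),\qquad R_0=\mathrm{Id}.
$$
The triple $y=(t,\bar X_t,R_t)$ solves an autonomous equation $\dot y=\mathcal F(y)$, with $\|D^n\mathcal F\|\le C^{n+1}n!\,m_n$ along the solution.

Repeated differentiation expresses $y^{(n)}$ as a sum of terms, each built from $n$ factors $D^{i_1}\mathcal F,\dots,D^{i_n}\mathcal F$ with $\sum i_l=n-1$. Log-convexity gives $\prod m_{i_l}\le m_{n-1}$. Comparing term by term, we get $\|y^{(n)}\|\le m_{n-1}g^{(n)}(0)$, where $g$ is the analytic solution of $g'=C/(1-Cg)$, $g(0)=0$. Thus
$$
\|R^{(n)}_t\|\le C_1^{n+1}n!\,m_n. \tag{10}
$$

**Step 2: extrapolation.** Let $\mathcal H$ be the Hilbert space of smooth real functions on $[0,T]$ with
$$
\|f\|^2_{\mathcal H}=\sum_{n\ge0}\frac{\|f^{(n)}\|_{L^2}^2}{((2C_1)^nn!\,m_n)^2}<\infty .
$$
By the Sobolev inequality, $\mathcal H\subset\mathcal C^m$ and evaluation at zero is continuous on $\mathcal H$.

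Suppose that $f\in\mathcal H$ and $\int\psi f=0$ for all $\psi\in C_c^\infty(I_j)$. Then $f$ vanishes on $I_j$, and so $f=0$ by quasi-analyticity. The functionals $f\mapsto\int\psi f$ are therefore norm dense in $\mathcal H^*$. In particular, they approximate evaluation at zero.

By (10), the functions $t\mapsto\langle z^*,R_tz\rangle$ with $\|z\|,\|z^*\|\le1$ form a bounded subset of $\mathcal H$. Hence $\int\psi_j(t)R_t\,dt$ can be made arbitrarily close to $R_0=\mathrm{Id}$ in operator norm. Since $\sum P_j=\mathrm{Id}$, we can fix the $\psi_j$ so that
$$
\mathcal L:=\sum_j\Big(\int\psi_j(t)R_t\,dt\Big)P_j\qquad\text{satisfies}\qquad\|\mathcal L-\mathrm{Id}\|\le\tfrac12 .
$$

**Step 3: contraction.** For $\|z\|\le\varsigma$, solve (9) from $X^0$ and put $Z=X-\bar X$. If $\vartheta+\varsigma$ is small, Grönwall's lemma shows that the solution exists on $[0,T]$, that $\|Z_t\|\le C(\vartheta+\varsigma)$, and that $Z_t$ is $C$-Lipschitz in $z$. Moreover,
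$$
R_TZ_T=Z_0+\mathcal Lz+\mathcal N(z),
$$
$$
\mathcal N(z)=\int_0^TR_t\big[F(t,X_t)-F(t,\bar X_t)-D_XF(t,\bar X_t)Z_t+\tilde F(t,X_t)\big]dt .
$$
We have $\|\mathcal N(z)\|\le C\vartheta+C(\vartheta+\varsigma)^2$ and $\operatorname{Lip}\mathcal N\le C(\vartheta+\varsigma)$. The condition $X_T=X^1$ is equivalent to
$$
z=\mathcal L^{-1}\big(R_T(X^1-\bar X_T)-Z_0-\mathcal N(z)\big).
$$
Take $\varsigma=C_2\vartheta$ with $C_2$ large, and then $\delta$ small. The right side is then a contraction of the ball $\|z\|\le\varsigma$ into itself. ∎

## 3. Main results

We now prove Theorems 1.2–1.4. First we turn the forcing in (9) into an admissible control.

Suppose that $\Sigma\subset\bar D$ and that $\Phi_t$ is a continuous curve of embeddings in $E=C^{1,\alpha}(\bar D;\mathbb R^d)$. By $(A_2)$ and compactness, there are a smooth partition of unity $\theta_0,\dots,\theta_N$ on $\mathbb R^d$ and open intervals $I_1,\dots,I_N\subset(0,T)$ such that $\theta_0=0$ near $\Sigma$ and
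$$
Q:=\bigcup_{j=1}^N\{\Phi_t(x):t\in\bar I_j,\ x\in\bar D\cap\operatorname{spt}\theta_j\}\subset\omega .
$$
Choose $\zeta\in C_c^\infty(\omega)$ equal to one near the compact set $Q$. We apply Proposition 2.4 with $\bar X=\Phi$, $F=F_{\varrho_0}$, $P_jz=\theta_jz$ and $I_0=(0,T)$.

Let $X,z$ be given by the proposition, with $\delta$ small. The maps $X_t$ are uniformly bi-Lipschitz. Put $w_t=\sum_{j\ge1}\psi_j(t)\theta_jz$, and define the components of $u$ by McShane's formula:
$$
u^i_t(y)=\zeta(y)\inf_{x\in\bar D}\big\{w^i_t(x)+C\|z\|\,|y-X_t(x)|\big\}. \tag{11}
$$
This control is continuous in $t$ and admissible, and $\|u\|\le C'\|z\|$.

If $w_t(x)\ne0$, then $X_t(x)$ is close to $Q$, so $\zeta(X_t(x))=1$. For $C$ large it follows that $u_t\circ X_t=w_t$. Hence
$$
\dot X_t=F_{\varrho_0}(t,X_t)+\tilde F(t,X_t)+u_t\circ X_t\qquad\text{on }\bar D\cap\{\theta_0=0\}. \tag{12}
$$
The term $j=0$ in (9) acts only on points that carry no mass.

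**Proof of Theorem 1.2.** By $(A_3)$ and Corollary 2.3, the field $F_{\varrho_0}$ is of class $\mathcal C^m$ on a tube around $\Phi$. The identity $\Phi_t=\mathrm{id}+\int_0^tF_{\varrho_0}(s,\Phi_s)\,ds$ holds pointwise and its integrand is continuous in $E$, so it holds in $E$.

Apply Proposition 2.4 with $\tilde F=0$, $X^0=\Psi_0$ and $X^1=\Psi_1\circ\Phi_T$. By (12), the curve $X_{t\sharp}\varrho_0$ solves (1) with the control (11). Its densities are bounded by (6). The endpoint conditions and the estimates are those of the proposition. ∎

**Proof of Theorem 1.3.** Assumption $(A_3)$ persists when $\alpha$ decreases, so we may suppose that $2\kappa\alpha\le1/2-\kappa$. Let $\phi$ be as in (5), and let $\phi_h$ be its mollification at scale $h=\varepsilon^{2\kappa}$. Put
$$
Y_0=(1-\varepsilon)\mathrm{id}+\varepsilon\nabla\phi,\qquad \Psi_0=(1-\varepsilon)\mathrm{id}+\varepsilon\nabla\phi_h .
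$$
Since $\nabla\phi\in\Omega$, we have $\|Y_0-\Psi_0\|_\infty\le C\varepsilon$ and
$$
\|\Psi_0-\mathrm{id}\|_{C^{1,\alpha}(\bar D)}\le C\varepsilon h^{-1-\alpha}\le C\varepsilon^{1/2-\kappa}.
$$

Convexity gives $|D^2\phi|\le C\Delta\phi$ as measures. Testing against a cutoff shows that $\nabla\phi$ is locally bounded in $BV$, uniformly in $\varrho_1$. Therefore
$$
\|\nabla\phi-\nabla\phi_h\|^2_{L^2(D)}\le C\|\nabla\phi-\nabla\phi_h\|_{L^1(D)}\le Ch,
$$
and so $\|Y_0-\Psi_0\|_{L^2(\varrho_0)}\le C\varepsilon^{1+\kappa}$.

For small $\varepsilon$, Theorem 1.2 provides $u$ and $X$ with $X_0=\Psi_0$, $X_T=\Phi_T$ and $\|u\|\le C\varepsilon^{1/2-\kappa}$. Apply this same control to $\varrho_\varepsilon=Y_{0\sharp}\varrho_0$.

By Lemma 2.2, the fields $V_t(\cdot,X_{t\sharp}\varrho_0)$ are uniformly Lipschitz on bounded sets. Monotonicity of $\nabla\phi$ and (6) give $\varrho_\varepsilon(Y_0)\le(1-\varepsilon)^{-d}\varrho_0$. Note also that the radius $L$ in Lemma 2.1 may be chosen separately from the bound in its assumption 1, since the proof uses no relation between them. The lemma therefore applies with $f=0$ for small $\varepsilon$, uniformly in $\varrho_1$. Estimate (4) at $t=T$ completes the proof. ∎

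**Proof of Theorem 1.4.** We close the gaps in the perturbed crowd as they cross $\omega$, using monotonicity of the optimal map as in [1, 2]. Proposition 2.4 compensates exactly for the effect of this operation on the interaction.

**Step 1: the reference flow.** Fix $0<\alpha<\alpha'<\beta$. By Lemma 2.2 at the identity, $V_t(\cdot,\mu_t)$ is bounded in $C^{1,\alpha'}_{\rm loc}$. Its flow is thus defined and bounded in $C^{1,\alpha'}(\bar D)$ for some smooth bounded neighborhood $D$ of $\Sigma$. By interpolation it is a continuous curve of embeddings in $E$. The construction at the beginning of this section therefore applies.

**Step 2: closing the gaps.** Choose distinct times $t_j\in I_j$, and relabel so that $t_1<\dots<t_N$. Put $t_0=0$ and $t_{N+1}=T$. Given $\varrho_\varepsilon$ as in (5) and $\lambda\in(0,1)$, define
$$
\gamma_j=1-(1-\lambda)\sum_{i=1}^j\theta_i,\qquad \Xi_j=\mathrm{id}+\varepsilon\gamma_j(\nabla\phi-\mathrm{id}),\qquad 0\le j\le N.
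$$
Then $\lambda\le\gamma_j\le1$, $\gamma_0=1$, and $\gamma_N=\lambda$ on $\Sigma$.

For $x,x'\in D$, put $h=x-x'$ and $q=\varepsilon(\nabla\phi(x)-\nabla\phi(x'))$. Since $h\cdot q\ge0$,
$$
|h+gq|\ge\max\{|h|,g|q|\}\quad\text{for all }g\ge0. \tag{13}
$$
Moreover, uniformly in $\phi$ and $\lambda$,
$$
\Xi_j(x)-\Xi_j(x')=h+\gamma_j(x)q+O(\varepsilon|h|). \tag{14}
$$
Thus (6) applies to $\Xi_j$ with $c=1-C\varepsilon$.

Set $\sigma_t=\Xi_{j\sharp}\varrho_0$ for $t\in[t_j,t_{j+1})$. We claim that
$$
\sup_t\|\sigma_t-\varrho_0\|_{L^p}\to0\quad\text{as }\varepsilon\to0,\text{ uniformly in }\phi,\lambda. \tag{15}
$$
For nonnegative $g\in C_c(D)$, inequality (6) and $|\Xi_j-\mathrm{id}|\le C\varepsilon$ give $\Xi_{j\sharp}g\le g+o(1)$. The two functions have the same mass and bounded supports, so $\Xi_{j\sharp}g\to g$ in $L^1$. Pushforwards are $L^1$ contractions, so this extends to $g=\varrho_0$. The uniform $L^\infty$ bound now gives (15).

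**Step 3: compensation.** Let $\varepsilon\le r$, where $r$ is small and independent of $\phi,\lambda$. The supports of $\sigma_t$ then lie in $D\cap\{\theta_0=0\}$. By (15) and Corollary 2.3, Proposition 2.4 applies with
$$
\tilde F(t,\cdot)=F_{\sigma_t-\varrho_0}(t,\cdot),\qquad X^0=\mathrm{id},\qquad X^1=\Phi_T .
$$
Let $X$ be the resulting curve and $u$ the control (11). By (12), on each interval $(t_j,t_{j+1})$ the maps $X_t\circ\Xi_j$ are the particle paths of a solution of (1).

This piecewise solution starts from $\varrho_\varepsilon$. It ends at $\nu=(\Phi_T\circ\Xi_N)_\sharp\varrho_0$, and $\mathcal W_2(\nu,\mu_T)\le C\lambda$.

**Step 4: removing the jumps.** For small $\tau>0$ and $1\le j\le N$, put
$$
X^\tau_t=(1-s)\,X_t\circ\Xi_{j-1}+s\,X_t\circ\Xi_j,\qquad s=\frac{t-t_j}{\tau},\quad t\in[t_j,t_j+\tau]\subset I_j .
$$
At all other times, let $X^\tau_t$ be the map from Step 3. We claim that, for small $r$,
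$$
|X^\tau_t(x)-X^\tau_t(x')|\ge c(|h|+\lambda|q|),\qquad x,x'\in\Sigma. \tag{16}
$$
Put $g=(1-s)\gamma_{j-1}(x)+s\gamma_j(x)\ge\lambda$. If $|h|$ is below a small fixed constant, (14) and the Hölder continuity of $DX_t$ give
$$
X^\tau_t(x)-X^\tau_t(x')=DX_t(x)(h+gq)+O\big((|h|+\varepsilon)^\alpha(|h|+g|q|)\big),
$$
and (16) follows from (13). For larger $|h|$, it follows from $X^\tau_t=X_t+O(\varepsilon)$ and $|q|\le C\varepsilon$. The times outside the intervals $[t_j,t_j+\tau]$ correspond to $s=0$ or $s=1$.

By (16) and (6), the densities $X^\tau_{t\sharp}\varrho_0$ are uniformly bounded. Since $DK_1\in L^1_{\rm loc}$, their velocities are uniformly Lipschitz on bounded sets.

By (14) and (16), for $t\in[t_j,t_j+\tau]$ the difference $X_t\circ\Xi_j-X_t\circ\Xi_{j-1}$ is a $C/\lambda$-Lipschitz function of $X^\tau_t$. It vanishes unless $\theta_j(x)\ne0$, in which case $X^\tau_t(x)$ is close to $Q$. As in (11), it therefore equals $v_t\circ X^\tau_t$ for an admissible field $v$ with $\|v\|\le C/\lambda$. Set $v_t=0$ at all other times, and put
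$$
u^\tau=u+\tau^{-1}v .
$$

Then $\int_0^T\|u^\tau_t\|_{\rm Lip}dt\le C/\lambda$, independently of $\tau$. The residual
$$
f_t=\dot X^\tau_t-V_t(X^\tau_t,X^\tau_{t\sharp}\varrho_0)-u^\tau_t(X^\tau_t)
$$
is uniformly bounded, and it vanishes outside $N$ intervals of length $\tau$.

Apply Lemma 2.1 with $a=0$ and $Y_0=X_0^\tau$, choosing the radius first as in the previous proof. For fixed $\lambda$ and small $\tau$, the solution from $\varrho_\varepsilon$ exists on $[0,T]$, and $\mathcal W_2(\mu^{u^\tau}_T,\nu)\le C_\lambda\tau$. Let $\tau\to0$ and then $\lambda\to0$. ∎

We conclude with three examples on the sharpness of the results.

**Example 3.1 (the geometric condition).** Take the Biot–Savart kernel with $G=K_1=0$, and let $\varrho_0$ be uniform on $D$. Suppose that the reference path from some $x\in D$ avoids $\bar\omega$ on $[0,T]$. Controlled paths close to it also avoid $\omega$, so the density is constant along them. Hence the conclusion of Theorem 1.2 fails when $\Psi_0\ne\mathrm{id}$ is a dilation close to the identity and $\Psi_1=\mathrm{id}$. For vortex patches, $(A_2)$ is therefore necessary for that conclusion, up to paths that only touch $\partial\omega$.

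**Example 3.2 (the exponent $1/2$).** Let $V=0$, $\omega=\mathbb R^d$ and $\Omega=B_2$, and let $\varrho_0$ be uniform on $B_1$. Take $\nabla\phi(x)=x+\operatorname{sgn}(x_1)e_1$. Then $\varrho_\varepsilon$ consists of two half-balls at distance $2\varepsilon$. If $\|u\|\le L$, their images $A_\pm$ at time $T$ are at distance at least $s=2\varepsilon e^{-LT}$. Put $f=\operatorname{dist}(\cdot,A_-)$.

If $\{f\le s/3\}$ or $\{f\ge2s/3\}$ has $\varrho_0$-mass less than $1/4$, then every transport plan between $\varrho_0$ and $\mu^u_T$ moves mass $1/4$ by at least $s/3$. Otherwise, apply the $L^1$ Poincaré inequality to the truncation of $f$ to $[s/3,2s/3]$. It gives $\varrho_0(s/3<f<2s/3)\ge cs$, and all this mass must move by at least $s/3$. In both cases
$$
\mathcal W_2(\mu^u_T,\mu_T)\ge c_L\,\varepsilon^{3/2}.
$$

**Example 3.3 (quasi-analyticity).** Let $\mathcal C^m$ be a class that is not quasi-analytic, and let $T>0$. Let $\varrho_0$ be uniform on $\Omega=B_1$. Choose a compactly supported field $b\in\mathcal C^m$ equal to the rotation $(-x_2,x_1,0,\dots,0)$ on $B_1$.

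Let $B$ be a small closed ball centered at $e_1/2$, and put $\omega=\mathbb R^d\setminus B$. Choose $\varphi\in\mathcal C^m$ supported in $B$, with $\int|\nabla\varphi|^2d\varrho_0=1$. Set $K_0=K_1=0$ and
$$
G(x,y)=b(x)\,|\nabla\varphi(y)|^2-\nabla\varphi(x)\,\big(b(y)\cdot\nabla\varphi(y)\big).
$$
This kernel is compactly supported and of class $\mathcal C^m$. In particular, $V$ is bounded and Lipschitz in $(x,\mu)$.

Since $\int b\cdot\nabla\varphi\,d\varrho_0=0$, we have $V(\cdot,\varrho_0)=b$, and so $\mu_t\equiv\varrho_0$. Assumption $(A_3)$ holds, and so does $(A_2)$ if $B$ is small enough.

Every admissible control satisfies $u_t\cdot\nabla\varphi=0$. The function $G(x,y)\cdot\nabla\varphi(x)$ is antisymmetric in $(x,y)$. Hence every controlled solution satisfies
$$
\frac d{dt}\int\varphi\,d\mu^u_t=\iint G(x,y)\cdot\nabla\varphi(x)\,d\mu^u_t(x)\,d\mu^u_t(y)=0 .
$$
For a small fixed $c>0$, the curve $\varrho_\varepsilon=(\mathrm{id}+c\varepsilon\nabla\varphi)_\sharp\varrho_0$ is a geodesic of absolutely continuous measures on $\Omega$, with $\mathcal W_2(\varrho_\varepsilon,\varrho_0)=c\varepsilon$. For every admissible control, the solution from $\varrho_\varepsilon$ satisfies
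$$
\|\nabla\varphi\|_\infty\,\mathcal W_2(\mu^u_T,\mu_T)\ge\int\varphi\,d(\varrho_\varepsilon-\varrho_0)=c\varepsilon+O(\varepsilon^2).
$$
The same bound holds if the perturbation is generated by the flow of $c\nabla\varphi$. Thus local exact controllability fails, and so does $\kappa$-stabilization for every $\kappa>0$, although the control acts everywhere outside one small ball.
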